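# Near rank deficiency of block residuals in Lanczos-type solvers for linear systems with multiple random right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Krylov subspace methods can lose stability when the residual block becomes nearly rank deficient, that is, when one combination of the right-hand sides converges ahead of the others. We ask how far ahead it can be if the $s\ge2$ right-hand sides have independent Gaussian entries of unit variance. In exact arithmetic and for every nonsingular matrix, we show that with probability at least $1-\delta$ every residual of degree $k$ has smallest singular value at least $\delta\varepsilon_{k+1}/(8\sqrt s)$. Here $\varepsilon_{k+1}$ is the best relative error for the whole solution in the next block Krylov subspace. The constant does not depend on the matrix, its order, or $k$, and the delay of one step is necessary. For Lanczos-type solvers whose shadow residual and stabilizing polynomial are independent of the right-hand sides, we show that, barring breakdown, one local smoothing step brings the whole residual within an explicit factor of its smallest singular value with high probability. For symmetric positive definite matrices with the standard shadow residual, we bound the coefficient matrices of block BiCGSTAB without orthonormalization. This gives a probabilistic first-order bound on its residual gap in terms of the largest residual norm.

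## 1 Introduction

This paper concerns block Krylov subspace methods for
$$AX=B,\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ is nonsingular, $B\in\mathbb R^{n\times s}$, and $2\le s\le n$. Started from $X_0=O$, these methods search the subspaces
$$\mathcal K_k:=\operatorname{range}[B,AB,\dots,A^{k-1}B],\qquad \mathcal K_0:=\{0\}.$$
We call $B-AY$ a *residual of degree at most $k$* if the columns of $Y$ lie in $\mathcal K_k$. The $k$th residual $R_k$ has degree at most $k$ in block GMRES and in block CG and block BiCG (Bl-BiCG) [9]. It has degree at most $2k$ in the product-type solvers Bl-BiCGSTAB [5] and Bl-BiCGGR [13].

Let $R_k=Q_k\xi_k$ be a thin QR factorization. The factor $\xi_k$ is ill-conditioned when some combination of the systems has converged ahead of the rest. The usual remedies are deflation [11] and orthonormalization [4, 14]. Aihara, Imakura, and Morikuni [1, section 7.5] met this difficulty when they applied cross-interactive residual smoothing (CIRS) to Bl-BiCGGR. Their algorithm solves a system with $\xi_k$ at each step, and it slowed down as the condition number of $\xi_k$ grew. They therefore switch CIRS off once the residual is moderately small, which presumes that $\xi_k$ is well-conditioned until then. The right-hand sides in their experiments were random. This raises the following question.

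> *If the right-hand sides are independent random vectors, how far ahead of the others can one linear combination converge?*

For a fixed $B$, there is no useful limit. One column may be an eigenvector, and the residual Gram matrices of block GMRES can be prescribed almost freely [7]. For a generic $B$, exact rank deficiency occurs only at the end of the process; in control theory, this is the statement that generic controllability indices differ by at most one [15]. The closest quantitative results that we know bound the smallest singular value of a random block Krylov matrix [3, 8, 10]; see also [16]. They concern symmetric matrices, depend on eigenvalue gaps, and give bounds that decay exponentially with the number of blocks. They do not compare the fastest combination with the slowest. Since $\xi_k$ is a product of $k+1$ random matrices, one might expect its singular values to separate exponentially.

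We show that, for Gaussian right-hand sides, the fastest combination is at most one step ahead of the best approximation to the whole solution. Put $X^*:=A^{-1}B$, let $F_k$ be the orthogonal projection of $X^*$ onto $\mathcal K_k^\perp$, and define
$$\varepsilon_k:=\frac{\|F_k\|}{\|X^*\|},\qquad \chi:=\|A\|_2\|X^*\|\le\kappa_2(A)\|B\|.$$
Thus $\varepsilon_k$ is the smallest relative error attainable in $\mathcal K_k$. Our main result, Theorem 2.3, states that with probability at least $1-\delta$, every residual $R$ of degree at most $k$ satisfies
$$\sigma_{\min}(R)\ge\frac{\delta}{8\sqrt s}\,\varepsilon_{k+1}.\tag{1.2}$$
The proof conditions on all but one Gaussian coordinate, as in the smoothed analysis of Sankar, Spielman, and Teng [12]. The additional ingredient is the choice of that coordinate. Moving one right-hand side along the *solution* for another leaves all but one dimension of $\mathcal K_{k+1}$ unchanged.

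The same argument gives two results for Lanczos-type solvers. Theorem 3.1 shows that a nearly singular $\xi_k$ can be exploited by a single block smoothing step, provided that there is no breakdown and that the shadow residual and stabilizing polynomial do not depend on $B$. Theorem 4.1 and Corollary 4.2 address a problem left open in [1, section 2]: whether large residual norms remain the main cause of a large residual gap when the direction matrices are not orthonormalized. The analysis in [2] permits inexact orthonormalization but does not dispense with it. For symmetric positive definite $A$, Gaussian $B$, and shadow residual $B$, we obtain an affirmative answer with high probability, to first order in the unit roundoff and up to a polynomial factor.

Section 2 proves (1.2). Section 3 presents the smoothing step, and section 4 treats the residual gap. Section 5 gives examples concerning sharpness and the assumptions. Section 6 concludes the paper.

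Throughout, $\|\cdot\|$ is the Frobenius norm, or the Euclidean norm for vectors, and $\|\cdot\|_2$ is the spectral norm. The matrix $A$ is fixed. Except in section 5.3, **the entries of $B$ are independent Gaussian variables with unit variance and arbitrary means**. Variance $\tau^2$ is covered by applying the results to $B/\tau$. For zero means, $\|B\|^2$ has expectation $ns$. Arithmetic is exact unless rounding errors are mentioned, and all functions of $B$ are understood to be measurable.

## 2 Smallest singular value of block residuals

### 2.1 An invariance of block Krylov subspaces

For a unit vector $w\in\mathbb R^s$, define
$$\mathcal W_k(w):=\{Bc: c\perp w\}+A\mathcal K_k .$$
Then $\mathcal K_{k+1}=\mathcal W_k(w)+\operatorname{span}\{Bw\}$. For an orthonormal pair $w,v\in\mathbb R^s$, put
$$B_\theta:=B+\theta A^{-1}Bv\,w^\top,\qquad\theta\in\mathbb R.$$
We call a function of $B$ *$(w,v)$-invariant* if it takes the same value at $B$ and $B_\theta$ for all $B$ and $\theta$.

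**Proposition 2.1.** *Let $w,v$ be a fixed orthonormal pair.*

*(i) The subspace $\mathcal W_k(w)$ is $(w,v)$-invariant for every $k\ge0$.*

*(ii) If $T=T(B)\in\mathbb R^{n\times n}$ is $(w,v)$-invariant, then for every $t>0$,*
$$\Pr\left(\|TBw\|<t\,\frac{\|TX^*v\|}{\|X^*v\|}\right)\le\sqrt{2/\pi}\;t.\tag{2.1}$$

*Proof.* The subspace $\mathcal W_k(w)$ is spanned by the vectors $A^jBc$ with $c\perp w$ and $0\le j\le k$, together with the vectors $A^jBw$ with $1\le j\le k$. Replacing $B$ by $B_\theta$ does not change the first group. In the second group,
$$A^jB_\theta w=A^jBw+\theta A^{j-1}Bv,$$
and $A^{j-1}Bv$ belongs to the first group. This proves (i).

For (ii), condition on $B(I-ww^\top)$. This fixes $x:=X^*v/\|X^*v\|$, which is defined almost surely, while $Bw$ remains Gaussian with identity covariance. Write $Bw=y+gx$ with $y\perp x$, and condition on $y$ as well. The remaining variable $g$ is Gaussian with unit variance.

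Changing $g$ replaces $B$ by some $B_\theta$, so $T$ is now constant. If $Tx=0$, the event in (2.1) is empty. Otherwise, let $g_0$ minimize $\|Ty+gTx\|$. Then
$$\|TBw\|=\|Ty+gTx\|\ge|g-g_0|\,\|Tx\|.$$
The event therefore implies $|g-g_0|<t$. The density of $g$ is at most $1/\sqrt{2\pi}$, which gives (2.1). ∎

The pair $w,v$ in (2.1) must be fixed in advance, whereas the singular vectors of a residual depend on $B$. Averaging over all pairs removes this restriction.

**Proposition 2.2.** *Let $R,F\in\mathbb R^{n\times s}$ be functions of $B$ defined on an event $\mathcal E$. Suppose that, for every orthonormal pair $w,v$, there is a $(w,v)$-invariant matrix $T$ such that, on $\mathcal E$,*

*(a) $\|TBw\|\le\|Rc\|$ for all $c$ with $w^\top c=1$;*

*(b) $\|TX^*v\|\ge\|Fv\|$.*

*Then, for every $t>0$,*
$$\Pr\left(\mathcal E\ \text{ and }\ \sigma_{\min}(R)<t\,\frac{\|F\|}{\|X^*\|}\right)\le8\sqrt s\,t.\tag{2.2}$$

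*Proof.* Let $\mathcal E'$ be the event in (2.2). On $\mathcal E'$ we have $F\ne O$. Choose a unit vector $q$ with $\|Rq\|=\sigma_{\min}(R)$, and set
$$f(w,v):=|w^\top q|\,\frac{\|Fv\|}{\|F\|}\,\frac{\|X^*\|}{\|X^*v\|}$$
on $\mathcal E'$, and $f(w,v):=0$ elsewhere.

Fix $w,v$, and suppose that $f(w,v)>r>0$. Using (a) with $c=q/(w^\top q)$, and then (b), we obtain
$$\|TBw\|\le\frac{\sigma_{\min}(R)}{|w^\top q|}<\frac{t}{f(w,v)}\frac{\|Fv\|}{\|X^*v\|}\le\frac tr\,\frac{\|TX^*v\|}{\|X^*v\|}.$$
Thus $\Pr(f(w,v)>r)\le\sqrt{2/\pi}\,t/r$ by (2.1). Writing $\log^+:=\max(\log,0)$, we have for every $a>0$
$$\mathbb E_B\log^+\frac{f(w,v)}a=\int_a^\infty\Pr(f(w,v)>r)\,\frac{dr}r\le\sqrt{2/\pi}\;\frac ta.\tag{2.3}$$

Next, fix $B$ in $\mathcal E'$, and let $w,v$ be a uniformly distributed orthonormal pair. Each of the two vectors is uniform on the unit sphere. Put $\ell:=\mathbb E\log|w_1|$. A standard Gaussian vector $g\in\mathbb R^s$ satisfies $\mathbb E\log|g_1|=-\frac12\log(2e^\gamma)$, where $\gamma$ is Euler's constant, and $\mathbb E\log\|g\|\le\frac12\log s$. Hence
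$$\ell\ge-\tfrac12\log(2e^\gamma s).$$

The ratio $\|Fv\|^2/\|F\|^2$ is a convex combination of the squared coordinates of $v$ in a basis of right singular vectors of $F$. Also, $\mathbb E\|X^*v\|^2=\|X^*\|^2/s$. Concavity of the logarithm gives
$$\mathbb E\log\frac{\|Fv\|}{\|F\|}\ge\ell,\qquad \mathbb E\log\frac{\|X^*v\|}{\|X^*\|}\le-\tfrac12\log s .$$
Since $\mathbb E\log|w^\top q|=\ell$, it follows that
$$\mathbb E_{w,v}\log f(w,v)\ge2\ell+\tfrac12\log s\ge-\log(2e^\gamma\sqrt s).$$

Take $a:=1/(2e^{\gamma+1}\sqrt s)$. Then $\mathbb E_{w,v}\log^+(f/a)\ge1$ on $\mathcal E'$. Tonelli's theorem and (2.3) yield
$$\Pr(\mathcal E')\le2e^{\gamma+1}\sqrt{2/\pi}\,\sqrt s\,t\le8\sqrt s\,t.\qquad∎$$

### 2.2 Lower bound for all block methods

Let $S_k$ be the orthogonal projection of $B$ onto $(A\mathcal K_k)^\perp$. This is the $k$th block GMRES residual.

**Theorem 2.3.** *Let $A$ be nonsingular, $k\ge0$, and $0<\delta<1$. With probability at least $1-\delta$ over the Gaussian matrix $B$, every residual $R$ of degree at most $k$ satisfies*
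$$\sigma_{\min}(R)\ge\sigma_{\min}(S_k)\ge\frac{\delta}{8\sqrt s}\,\varepsilon_{k+1}.$$

*Proof.* For every $c$, the vector $S_kc$ is the shortest one in $Bc+A\mathcal K_k$. Hence $\|Rc\|\ge\|S_kc\|$, which gives the first inequality.

For the second, fix $w,v$, and let $T$ be the orthogonal projector onto $\mathcal W_k(w)^\perp$. It is $(w,v)$-invariant by Proposition 2.1. If $w^\top c=1$, then $c-w\perp w$, so $S_kc\in Bw+\mathcal W_k(w)$. Therefore $\|TBw\|=\|TS_kc\|\le\|S_kc\|$. Moreover, $\mathcal W_k(w)\subset\mathcal K_{k+1}$ implies $\|TX^*v\|\ge\|F_{k+1}v\|$. Apply Proposition 2.2 to $S_k$ and $F_{k+1}$ with $t=\delta/(8\sqrt s)$. ∎

The theorem holds simultaneously for all residuals of the given degree. It therefore permits any shadow residual, adaptively chosen parameters, restarts, and residual smoothing. For the product-type block solvers in [1], it gives
$$\sigma_{\min}(\xi_k)\ge\frac{\delta}{8\sqrt s}\,\varepsilon_{2k+1}.$$
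For methods with a minimization property, $\varepsilon_{k+1}$ can be replaced by the next residual.

**Corollary 2.4.** *Let $R_k$ be the residuals of block GMRES, or those of block CG if $A$ is symmetric positive definite. For each $k$, with probability at least $1-\delta$,*
$$\|R_{k+1}\|\le\frac{8\sqrt s\,\chi}{\delta}\,\sigma_{\min}(R_k).\tag{2.4}$$

*Proof.* By Theorem 2.3, it suffices to show that $\|R_{k+1}\|\le\|A\|_2\|F_{k+1}\|=\chi\varepsilon_{k+1}$. For block GMRES, this holds because $AF_{k+1}$ is a residual of degree at most $k+1$. Block CG minimizes the $A$-norm of each column of the error, so
$$\|R_{k+1}\|^2\le\|A\|_2\operatorname{tr}(R_{k+1}^\top A^{-1}R_{k+1})\le\|A\|_2^2\|F_{k+1}\|^2.\tag{2.5}$$
This proves the claim. ∎

If $R_{k+1}\ne O$, then (2.4) implies
$$\kappa_2(\xi_k)\le\frac{8\sqrt s\,\chi}{\delta}\cdot\frac{\|R_k\|}{\|R_{k+1}\|}.$$
In these two methods, ill-conditioning therefore does not accumulate over the iterations. Beyond a fixed factor, it is bounded by the reduction that the whole residual achieves in the next step. Replacing $\delta$ by $\delta/N$ makes the bounds simultaneous for all $k<N$, so they also apply at the first such step at which a deflation test succeeds.

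## 3 Residual smoothing for nearly rank-deficient residuals

A Lanczos-type solver does not store $\mathcal K_{k+1}$, and its next iterate need not be close to the best approximation. We now show that an accurate approximation can nevertheless be recovered from its current iteration matrices.

### 3.1 Lanczos-type solvers

Let $R_0^\bullet\in\mathbb R^{n\times s}$ be the initial shadow residual, and put
$$\mathcal L_k:=\operatorname{range}[R_0^\bullet,A^\top R_0^\bullet,\dots,(A^\top)^{k-1}R_0^\bullet],\qquad\mathcal L_0:=\{0\}.$$
Starting from $\bar R_0=\bar P_0=B$, Bl-BiCG computes
$$\bar R_{j+1}=\bar R_j-A\bar P_j\alpha_j,\qquad \bar P_{j+1}=\bar R_{j+1}+\bar P_j\beta_j,\tag{3.1}$$
where $\alpha_j,\beta_j\in\mathbb R^{s\times s}$ are determined by
$$\bar R_{j+1}\perp\mathcal L_{j+1},\qquad A\bar P_{j+1}\perp\mathcal L_{j+1}.\tag{3.2}$$

We call the process *regular up to step $k$* if the block Hankel matrices $[R_0^{\bullet\top}A^{i+j+l}B]_{i,j=0}^{r-1}$ are nonsingular for $l=0,1$ and $1\le r\le k+1$. This is the usual absence of breakdown, and we use its standard consequences [5, 9]. The matrices $\alpha_0,\dots,\alpha_k$ and $\beta_0,\dots,\beta_{k-1}$ exist and are nonsingular. For $j\le k$,
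$$\mathcal K_{j+1}=\operatorname{range}[\bar P_0,\dots,\bar P_j],\qquad A\mathcal K_j\oplus\mathcal L_j^\perp=\mathbb R^n.\tag{3.3}$$

The product-type solvers generate
$$R_k=\psi_k(A)\bar R_k,\qquad P_k=\psi_k(A)\bar P_k,\qquad\psi_k(z):=\prod_{j<k}(1-\omega_jz),\tag{3.4}$$
together with $X_k=X^*-A^{-1}R_k$. Bl-BiCGSTAB and Bl-BiCGGR differ in their choices of $\omega_j$, and Bl-BiCG is the case $\psi_k=1$.

### 3.2 Local smoothing step

Algorithm 1 minimizes the residual over two blocks of directions. Matrix-valued smoothing parameters are due to Jbilou [6] and are also used in [2]. What we add is the bound in Theorem 3.1.

> **Algorithm 1** (local block smoothing)
>
> *Input:* $X_k$, $R_k$, $P_k$, $AR_k$, and $AP_k$.
>
> 1. Find $\eta\in\mathbb R^{2s\times s}$ minimizing $\|R_k-[AR_k,AP_k]\eta\|$.
> 2. Return $\hat Y_k=X_k+[R_k,P_k]\eta$ and $\hat S_k=R_k-[AR_k,AP_k]\eta$.

Bl-BiCGGR already has both products, and in Bl-BiCG we have $AR_k=AP_k-AP_{k-1}\beta_{k-1}$. Bl-BiCGSTAB needs one additional multiplication by $A$ when the step is taken.

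**Theorem 3.1.** *Let $k\ge1$, and let $R_k$ and $P_k$ be given by (3.4). Assume that $\psi_k$ does not depend on the Gaussian matrix $B$, and that either*

*(i) $R_0^\bullet$ does not depend on $B$, or*

*(ii) $A$ is symmetric and $R_0^\bullet=B$.*

*Then, with probability at least $1-\delta$, either the process is not regular up to step $k$, or*
$$\|\hat S_k\|\le\frac{8\sqrt s\,\chi}{\delta}\,\sigma_{\min}(R_k).\tag{3.5}$$

*Proof.* Let $\mathcal E$ be the event of regularity up to step $k$. On $\mathcal E$, let $F$ be the orthogonal projection of $A^{-1}R_k$ onto $(\operatorname{range}[R_k,P_k])^\perp$. The matrix $AF$ is one of the residuals compared in Algorithm 1, so
$$\|\hat S_k\|\le\|AF\|\le\chi\,\|F\|/\|X^*\|.$$
It is thus enough to verify the hypotheses of Proposition 2.2 for $R_k$ and $F$.

Fix $w,v$, and write $\mathcal W:=\mathcal W_k(w)$. Set $\mathcal L:=\mathcal L_k$ in case (i) and $\mathcal L:=\mathcal W_{k-1}(w)$ in case (ii). In both cases, $\mathcal W$ and $\mathcal L$ are $(w,v)$-invariant, and
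$$A^\top\mathcal L_{k-1}\subset\mathcal L\subset\mathcal L_k.\tag{3.6}$$

If $\mathcal W+\mathcal L^\perp=\mathbb R^n$, define $Ty$ as the shortest vector in the nonempty affine space
$$\psi_k(A)\big((y+\mathcal W)\cap\mathcal L^\perp\big).$$
This map is linear. Indeed, one can select a point of $(y+\mathcal W)\cap\mathcal L^\perp$ linearly in $y$, multiply it by $\psi_k(A)$, and project onto the orthogonal complement of $\psi_k(A)(\mathcal W\cap\mathcal L^\perp)$. If $\mathcal W+\mathcal L^\perp\ne\mathbb R^n$, set $T:=O$. The matrix $T$ is $(w,v)$-invariant. On $\mathcal E$, the first definition applies by (3.3) and (3.6).

If $w^\top c=1$, then $\bar R_kc\in(Bw+\mathcal W)\cap\mathcal L^\perp$. Hence $\|TBw\|\le\|\psi_k(A)\bar R_kc\|=\|R_kc\|$, which is (a).

For (b), take any $z\in(X^*v+\mathcal W)\cap\mathcal L^\perp$. The columns of $X^*-A^{-1}\bar R_k$ lie in $\mathcal K_k$, and $\mathcal W\subset\mathcal K_{k+1}$. By (3.3), we can write
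$$z=A^{-1}\bar R_kv+y+\bar P_{k-1}c+\bar P_kc',\qquad y\in\mathcal K_{k-1}.$$
By (3.6), $Az\perp\mathcal L_{k-1}$. By (3.2), the columns of $\bar R_k$, $A\bar P_{k-1}$, and $A\bar P_k$ are also orthogonal to $\mathcal L_{k-1}$. Hence $Ay\perp\mathcal L_{k-1}$, and (3.3) forces $y=0$. Since $\bar P_{k-1}=(\bar P_k-\bar R_k)\beta_{k-1}^{-1}$, we obtain
$$\psi_k(A)z\in A^{-1}R_kv+\operatorname{range}[R_k,P_k].$$
Thus $\|\psi_k(A)z\|\ge\|Fv\|$ for every such $z$, which is (b). ∎

Because $\sigma_{\min}(R_k)=\|R_k\|_2/\kappa_2(\xi_k)$, the guaranteed reduction grows in proportion to the condition number of $\xi_k$. Under the assumptions of the theorem, one can monitor $\sigma_{\min}(\xi_k)$ and finish all $s$ systems with Algorithm 1 once it is small enough, even if $\|R_k\|$ is still large. Random choices of $R_0^\bullet$ and $\psi_k$ that are jointly independent of $B$ are covered by conditioning. The usual adaptive choices of $\omega_j$ are not covered.

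## 4 Residual gap without orthonormalization

Without orthonormalization, Bl-BiCGSTAB uses the recursions
$$\begin{aligned}
X_k'&=X_k+P_k\alpha_k,&R_k'&=R_k-(AP_k)\alpha_k,\\
X_{k+1}&=X_k'+\omega_kR_k',&R_{k+1}&=R_k'-\omega_k(AR_k'),\\
P_{k+1}&=R_{k+1}+(I-\omega_kA)P_k\beta_k,
\end{aligned}\tag{4.1}$$
with $\alpha_k$ and $\beta_k$ as in (3.1). The rounding error bounds for the first line contain $\|P_k\|\|\alpha_k\|$, which can be much larger than $\|P_k\alpha_k\|$. This source of the residual gap motivated Bl-BiCGGR [13].

In this section, $A$ is symmetric positive definite with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, $\kappa:=\lambda_{\max}/\lambda_{\min}$, and $R_0^\bullet=B$. Then (3.1) is block CG. Its residual blocks are mutually orthogonal, and with $\Gamma_k:=\bar R_k^\top\bar R_k$ we have [9]
$$\alpha_k=(\bar P_k^\top A\bar P_k)^{-1}\Gamma_k,\qquad\beta_k=\Gamma_k^{-1}\Gamma_{k+1}.\tag{4.2}$$
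The parameters $\omega_j\in[0,1/\lambda_{\min}]$ may now depend on $B$ in any way. This range includes the minimal residual choice of Bl-BiCGSTAB.

**Theorem 4.1.** *Let $A$ be symmetric positive definite, $R_0^\bullet=B$, and $\omega_j\in[0,1/\lambda_{\min}]$. For $N\ge1$ and $0<\delta<1$, put*
$$L:=\frac{4s^2N}{\delta},\qquad c_\alpha:=\sqrt s\,\kappa+(9\sqrt s+\sqrt\kappa)L\chi,\qquad c_P:=1+2\kappa L\chi .$$
*With probability at least $1-\delta$ over the Gaussian matrix $B$, the following hold for every $k<N$ such that the process is regular up to step $k$:*
$$\lambda_{\max}\|\alpha_k\|\le c_\alpha,\qquad\|P_k\|\le c_P\max\{\|R_k\|,\|R_{k-1}\|,\|R_{k-1}'\|\}.$$
*Terms with index $-1$ are omitted.*

*Proof.* For each regular step $k$, define
$$Z_k:=\sum_{j=0}^k\bar R_j\Gamma_j^{-1}=\bar P_k\Gamma_k^{-1},\qquad C_k:=Z_k^\top X^*,$$
and let $C_{-1}:=O$. The two expressions for $Z_k$ agree by (3.1) and (4.2). The first gives $Z_k^\top B=I$, and the second gives $Z_k\perp A\mathcal K_k$.

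Fix an orthonormal pair $w,v$, put $z:=Z_kw$, and let $T$ be the orthogonal projector onto $\mathcal W_k(w)^\perp$. The vector $z$ lies in $\mathcal K_{k+1}$, is orthogonal to $\mathcal W_k(w)$, and satisfies $z^\top Bw=1$. Hence $TBw=z/\|z\|^2$, and
$$|w^\top C_kv|=|z^\top TX^*v|\le\frac{\|TX^*v\|}{\|TBw\|}.$$
By (2.1), the probability that step $k$ is regular and $|w^\top C_kv|>L\|X^*v\|$ is at most $\sqrt{2/\pi}/L$.

Apply this to the pairs $(e_i,e_j)$ with $i\ne j$ and the pairs $((e_1+e_i)/\sqrt2,(e_1-e_i)/\sqrt2)$ with $i\ge2$. There are $s^2-1$ pairs in all. Apply Theorem 2.3 as well. Since $8\sqrt s+\sqrt{2/\pi}\,(s^2-1)\le4s^2$, a union bound shows that, with probability at least $1-\delta$,
$$|w^\top C_kv|\le L\|X^*v\|,\qquad\|F_{k+1}\|\le L\|X^*\|\,\sigma_{\min}(\bar R_k)\tag{4.3}$$
for all these pairs and all regular steps $k<N$. The rest of the proof is deterministic.

The first group of pairs bounds the sum of the squared off-diagonal entries of $C_k$ by $(s-1)L^2\|X^*\|^2$. For the second group,
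$$2w^\top C_kv=(C_k)_{11}-(C_k)_{ii}-(C_k)_{1i}+(C_k)_{i1},$$
so $|(C_k)_{11}-(C_k)_{ii}|\le4L\|X^*\|$. Consequently,
$$\|C_k-(C_k)_{11}I\|\le\sqrt{17s}\,L\|X^*\|.\tag{4.4}$$

Put $E_j:=\bar R_j^\top A^{-1}\bar R_j$. Since $\bar R_j\perp\mathcal K_j$, we also have $E_j=\bar R_j^\top X^*$, and thus $C_k-C_{k-1}=\Gamma_k^{-1}E_k$. From $A^{-1}\bar R_k=A^{-1}\bar R_{k+1}+\bar P_k\alpha_k$, the relation $\bar R_{k+1}^\top\bar P_k=O$, and (4.2), we obtain
$$E_k-E_{k+1}=\alpha_k^\top\bar P_k^\top A\bar P_k\alpha_k=\Gamma_k\alpha_k.$$
Therefore
$$\alpha_k=C_k-C_{k-1}-\Gamma_k^{-1}E_{k+1}.\tag{4.5}$$

In the positive semidefinite order, $O\preceq E_{k+1}\preceq E_k\preceq\Gamma_k/\lambda_{\min}$. As in (2.5), $\operatorname{tr}E_{k+1}\le\lambda_{\max}\|F_{k+1}\|^2$. Hence (4.3) gives
$$\|\Gamma_k^{-1}E_{k+1}\|\le\|\Gamma_k^{-1/2}\|_2\,\|\Gamma_k^{-1/2}E_{k+1}^{1/2}\|_2\,\|E_{k+1}^{1/2}\|\le\sqrt\kappa\,L\|X^*\|.$$
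By (4.4) and (4.5), the distance from $\alpha_k$ to the multiples of $I$ is at most $(9\sqrt s+\sqrt\kappa)L\|X^*\|$. The nearest multiple is $(\operatorname{tr}\alpha_k/s)I$. Its norm is at most $\sqrt s/\lambda_{\min}$, because the eigenvalues of $\alpha_k=\Gamma_k^{-1}(E_k-E_{k+1})$ lie in $[0,1/\lambda_{\min}]$. This proves the bound on $\alpha_k$.

The bound on $P_0=R_0$ is immediate. For $k\ge1$, (4.1) gives
$$P_k=R_k+(A^{-1}-\omega_{k-1}I)(R_{k-1}-R_{k-1}')\,\alpha_{k-1}^{-1}\beta_{k-1},\tag{4.6}$$
where $\|A^{-1}-\omega_{k-1}I\|_2\le1/\lambda_{\min}$. Orthogonality yields
$$\bar R_k^\top A\bar R_{k-1}=\bar R_k^\top A\bar P_{k-1}=-\Gamma_k\alpha_{k-1}^{-1}.$$
Transposing and using (4.2), we find $\alpha_{k-1}^{-1}\beta_{k-1}=-\Gamma_{k-1}^{-1}\bar R_{k-1}^\top A\bar R_k$. By (2.5) and (4.3),
$$\|\alpha_{k-1}^{-1}\beta_{k-1}\|\le\frac{\lambda_{\max}\|\bar R_k\|}{\sigma_{\min}(\bar R_{k-1})}\le\lambda_{\max}L\chi .$$
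Substitution into (4.6) completes the proof. ∎

The bound on $\alpha_k$ holds even at steps where $\bar R_k$ and $\bar P_k$ are arbitrarily ill-conditioned.

We now use the rounding model of [1, section 2]. Let $\mathbf u$ be the unit roundoff and $m$ the largest number of nonzero entries in a row of $A$. The errors in computing $P+Q$, $\omega P$, $P\alpha$, and $AP$ are bounded, respectively, by
$$\mathbf u(\|P\|+\|Q\|),\qquad\mathbf u\|\omega P\|,\qquad s\mathbf u\|P\|\|\alpha\|,\qquad m\mathbf u\|A\|\|P\|.$$
We assume that the small systems for the coefficients are solved backward stably. For fixed data without breakdown, the computed quantities then differ from the exact ones by $O(\mathbf u)$ as $\mathbf u\to0$.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, the following holds with probability at least $1-\delta$. Suppose that Bl-BiCGSTAB performs $N$ iterations without breakdown in exact arithmetic, and let $\rho$ be the largest norm among $R_0,\dots,R_N$ and $R_0',\dots,R_{N-1}'$. Then the residual gap $G_N:=(B-AX_N)-R_N$ of the computed iterates satisfies*
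$$\|G_N\|\le N\mathbf u\Big[8+\sqrt n\big((16+4m)\kappa+(m+2s)c_\alpha c_P\big)\Big]\rho+O(\mathbf u^2).$$

*Proof.* Let $\zeta$ be the largest norm of the corresponding approximations. To first order, the local errors in $X_k'$ and $R_k'$ are at most
$$3\mathbf u\zeta+s\mathbf u\|P_k\|\|\alpha_k\|\quad\text{and}\quad3\mathbf u\rho+(m+s)\mathbf u\|A\|\|P_k\|\|\alpha_k\|.$$
Those in $X_{k+1}$ and $R_{k+1}$ are at most $5\mathbf u\zeta$ and $5\mathbf u\rho+2m\mathbf u\|A\|\zeta$, as in the proof of [1, Theorem 2.1]. Up to sign, the gap is the sum of the local residual errors and $A$ times the local approximation errors. Each iteration therefore contributes at most
$$\mathbf u\big[8\rho+(8+2m)\|A\|\zeta+(m+2s)\|A\|\|P_k\|\|\alpha_k\|\big].$$
Now use $\zeta\le2\rho/\lambda_{\min}$, $\|A\|\le\sqrt n\,\lambda_{\max}$, and Theorem 4.1. ∎

The polynomial factor is too large to serve as a practical estimate, and we do not control the constant in $O(\mathbf u^2)$. The significance of the corollary is that no such first-order factor exists in this model for deterministic right-hand sides; see section 5.3.

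## 5 Examples

The examples in this section are analytical. We have not performed numerical experiments.

### 5.1 Sharpness of the lower bound

**Proposition 5.1.** *Let $s\ge2$ and $k\ge1$, and let $B$ have zero means.*

*(i) If $A$ is nonsingular with distinct eigenvalues and $ks<n<(k+1)s$, then $\sigma_{\min}(S_k)=0<\varepsilon_k$ almost surely.*

*(ii) There is an order $n=n(s,k)$ such that, for every $0<h\le1$, some positive definite diagonal matrix $A$ of that order satisfies, with probability at least $1/2$,*
$$\sigma_{\min}(S_k)<5\sqrt s\,\varepsilon_{k+1}\quad\text{and}\quad\sigma_{\min}(S_k)<3h\|S_{k+1}\|.$$

*Proof.* (i) Counting columns gives a nontrivial relation $\sum_{j=0}^kA^jBc_j=0$. After multiplication by a power of $A^{-1}$, we may assume that $c_0\ne0$. Then $S_kc_0=0$. If $\varepsilon_k=0$, then $A^{-1}\mathcal K_k\subset\mathcal K_k$, so $\mathcal K_k$ is a proper invariant subspace containing the columns of $B$. This has probability zero, since $A$ has only finitely many invariant subspaces.

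(ii) Take $A=\operatorname{diag}(a,\lambda_0I_p,\dots,\lambda_kI_p)$ with distinct $\lambda_j\in[1,2]$. Partition $B$ into its first row $b^\top$ and blocks $B_0,\dots,B_k$. Choose $p$ so that, with probability at least $0.9$, the eigenvalues of every $B_j^\top B_j$ lie in $[p/2,2p]$. Independently, $1/4\le\|b\|^2\le5s$ with probability at least $e^{-1/8}-1/5$. Both events hold with probability greater than $0.6$, and we work on their intersection.

Choose the $\lambda_j$ so close together that
$$\mu:=\min\Big\{p\sum_{j=0}^k\phi(\lambda_j)^2:\ \deg\phi\le k,\ \phi(0)=1\Big\}\in(0,h^2].$$
First set $a=0$. A vector $\sum_{j=0}^kA^jBc_j$ then has first entry $b^\top c_0$. Its remaining entries have squared norm at least $\mu\|c_0\|^2/2$, and for any given $c_0$ this squared norm can be made at most $2\mu\|c_0\|^2$. Choosing $c_0\perp b$ gives $\sigma_{\min}(S_k)^2\le2\mu$. Moreover,
$$\operatorname{dist}(e_1,\mathcal K_{k+1})^2\ge\min_c\Big\{(1-b^\top c)^2+\frac\mu2\|c\|^2\Big\}=\frac{\mu}{\mu+2\|b\|^2},$$
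and $\|S_{k+1}\|\ge\|b\|\ge1/2$.

The Krylov matrices involved have full column rank at $a=0$, so these quantities are continuous there. As $a\downarrow0$, we have $X^*/\|X^*\|\to e_1b^\top/\|b\|$, and hence $\varepsilon_{k+1}\to\operatorname{dist}(e_1,\mathcal K_{k+1})$. The limits of $\sigma_{\min}(S_k)/\varepsilon_{k+1}$ and $\sigma_{\min}(S_k)/\|S_{k+1}\|$ are at most $\sqrt{2+20s}<5\sqrt s$ and $2\sqrt2\,h<3h$, respectively. By Fatou's lemma, any sufficiently small $a>0$ has the required property. ∎

Part (i) shows that the delay of one step cannot be removed. Part (ii) shows that, at constant probability, Theorem 2.3 is sharp for every $k\ge1$ up to a factor of order $s$. It also shows that $\chi$ in (2.4) cannot be replaced by a function of $n$, $s$, and $k$ alone.

### 5.2 Smoothing of a growing primary sequence

Let $A=\operatorname{diag}(3,I+hD)$ with $D$ diagonal. Let $R_0^\bullet$ have a zero first row and a fixed lower block $U$ such that $[U,DU,\dots,D^kU]$ has full column rank. Write $b^\top$ for the first row of $B$ and $B_1$ for its lower block.

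For $r\le k+1$, the determinant of $[U^\top D^{i+j}B_1]_{i,j=0}^{r-1}$ is a polynomial in $B_1$ that is nonzero at $B_1=U$. Almost surely, therefore, Bl-BiCG is regular up to step $k$ for all sufficiently small $h>0$. There is also a monic matrix polynomial $\Phi(z)=\sum_{j=0}^kz^j\Phi_j$, independent of $h$, such that $\sum_jD^jB_1\Phi_j$ is orthogonal to $U,\dots,D^{k-1}U$. By (3.2),
$$\bar R_k=\begin{bmatrix}b^\top\Phi(2/h)\\ \sum_jD^jB_1\Phi_j\end{bmatrix}\Phi(-1/h)^{-1}=\begin{bmatrix}(-2)^kb^\top+O(h)\\ O(h^k)\end{bmatrix}.$$
As $h\to0$, the primary residual norm tends to $2^k\|b\|$, while $\sigma_{\min}(\bar R_k)=O(h^k)$ and $\chi$ stays bounded. By Theorem 3.1, Algorithm 1 returns a residual whose norm is $O(h^k)$ in probability.

### 5.3 Deterministic right-hand sides

For $0<h\le1$, let
$$A=\begin{bmatrix}4I&D\\D&M\end{bmatrix},\quad D=\begin{bmatrix}1&0\\0&h\end{bmatrix},\quad M=\begin{bmatrix}4&1\\1&4\end{bmatrix},\quad B=R_0^\bullet=\begin{bmatrix}I\\O\end{bmatrix}.$$
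The columns of $B$ are orthonormal, and the eigenvalues of $A$ lie in $[2,6]$ by Gershgorin's theorem. Direct calculation gives
$$\bar R_1=\begin{bmatrix}O\\-D/4\end{bmatrix},\qquad\bar P_1=\begin{bmatrix}D^2/16\\-D/4\end{bmatrix},\qquad\alpha_1=D^{-1}(M-D^2/4)^{-1}D.$$
Since $0<\det(M-D^2/4)\le14$, we have $|(\alpha_1)_{21}|\ge1/(14h)$. The upper block of $A\bar P_1$ vanishes, so $\|P_1\|\ge1/16$ for every $\omega_0$. Thus
$$\|P_1\|\,\|\alpha_1\|_2\ge\frac1{224h},$$
although the residual norms of Bl-BiCGSTAB decrease monotonically and $R_1'=O$.

An error $\Delta$ in $AP_1$ enters the residual gap as $\Delta\alpha_1$. The rounding model admits any $\Delta$ with $\|\Delta\|\le m\mathbf u\|A\|\|P_1\|$. Within this model, the first-order gap can therefore be an arbitrarily large multiple of $\mathbf u\rho$, even with $n=4$ and $\kappa\le3$.

## 6 Concluding remarks

For Gaussian right-hand sides and any nonsingular matrix, with high probability a block residual can be nearly singular in exact arithmetic only if the next block Krylov subspace contains an accurate approximation to the whole solution. Block GMRES and block CG then attain a small residual in the next step. Lanczos-type solvers attain one through a local smoothing step, under the assumptions of Theorem 3.1.

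Theorem 3.1 does not cover adaptive stabilizing parameters, or the choice $R_0^\bullet=B$ for nonsymmetric $A$. Both are used in the experiments of [1], and for that configuration only Theorem 2.3 applies. The problem of the residual gap without orthonormalization remains open for nonsymmetric matrices with random right-hand sides. We have also not determined the optimal dependence on $s$ in (1.2), or whether the bound persists after rounding errors have destroyed biorthogonality.
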